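**EQUIVALENT KERNEL FOR SPLINE SMOOTHING WITH VARIABLE SMOOTHING PARAMETER: AN ELEMENTARY APPROACH**

Claude

*Autonomous unpublished manuscript*

*Running title:* ELEMENTARY KERNEL BOUND

**Abstract**

We consider spline smoothing with a second-derivative penalty and variable smoothing parameter $k_0(t)/h^4$, where $h\to\infty$ and the design distribution lies within Kolmogorov distance $\alpha(n)\to0$ of a fixed distribution with density $p$. Abramovich and Grinshtein (1999) gave an explicit approximation to the weight function, with normalized error $O(h\alpha(n)+1/h)$ for observation points away from the boundary. We give a short proof of this bound that uses no asymptotic theory of differential equations and requires only that $k_0$ and $p$ be positive and Lipschitz. The bound is proved when $h\alpha(n)=O(1)$ and, more generally, when the design has no sparse stretches on the scale $1/h$. The original statement carries no such condition, but we show that it is false without one. For arbitrary $h\alpha(n)$ we prove the bound with the extra term $(h\alpha(n))^3$, whose order cannot be improved.

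*Key words and phrases.* Equivalent kernel, nonparametric regression, sampling inequality, smoothing spline, variable smoothing parameter.

## 1. Introduction.

Suppose that a response function $g$ is observed with noise, $y_i=g(t_i)+\varepsilon_i$, at points $0<t_1<\dots<t_n<1$. The smoothing spline with variable smoothing parameter $k(t)=k_0(t)/h^4$ is

$$
\hat g=\arg\min_{f\in W_2^2[0,1]}\Big\{\frac1n\sum_{i=1}^n(y_i-f(t_i))^2+\int_0^1k(t)f''(t)^2\,dt\Big\}. \tag{1.1}
$$

It has the form $\hat g(t)=n^{-1}\sum_iW_n(t,t_i)y_i$, and the weight function $W_n$ is called the equivalent kernel.

For constant $k$, Silverman (1984) showed that $W_n$ is close to a locally rescaled copy of

$$
\kappa(x)=\tfrac12e^{-|x|/\sqrt2}\sin\big(|x|/\sqrt2+\pi/4\big).
$$

Further results for constant $k$, based on Green's functions and reproducing kernels, are due to Messer (1991), Nychka (1995) and Eggermont and LaRiccia (2006). For variable $k$ and design density $p$, Abramovich and Grinshtein (1999) used the WKB-method to obtain the kernel

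$$
W(t,s)=h\,\{k_0(t)k_0(s)\}^{-1/8}\{p(t)p(s)\}^{-3/8}\,\kappa\Big(h\int_s^tq\Big),\qquad q=(p/k_0)^{1/4}. \tag{1.2}
$$

Their Theorem 1 states that, for positive $k_0,p\in C^3[0,1]$ and $h\to\infty$,

$$
|W(t,s)/h-W_n(t,s)/h|=O\big(h\alpha(n)+1/h\big) \tag{1.3}
$$

uniformly over $t\in[0,1]$ and $s$ in a compact subinterval of $(0,1)$. Here $\alpha(n)\to0$ is the Kolmogorov distance between the design distribution and its limit. Their proof builds an asymptotic fundamental system for a fourth-order equation, assembles a Green's function from it, estimates boundary and discretization terms separately, and ends with two theorems on Sobolev spaces. Wang, Du and Shen (2013) later treated variable $k$ through the Green's function of another boundary value problem, obtaining an expansion of the estimator itself.

In this paper we prove (1.3), under the condition on the design described below, without any of these constructions. We compare $W_n(\cdot,s)$ directly with $\kappa$ and continue the difference linearly to the whole line. The discreteness of the design, the variation of $p$ and the two endpoints then appear in one remainder, which is handled by one integration by parts. The kernel (1.2) enters only at the end, through the mean value theorem.

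Some of the ingredients are old. Rescaling about $s$, comparing with $\kappa$ and testing the variational equation against the error are Silverman's ideas. Abramovich and Grinshtein also use the last of these, together with integration by parts against the design discrepancy. Our Lemma 1 is an elementary sampling inequality of the kind studied by Ragozin (1983) and Arcangéli, López de Silanes and Torrens (2007). The simplification comes from the single remainder and from the observation that the WKB corrections lie within the error allowed by (1.3). No result from these papers is used in the proofs.

The original statement needs one correction: it places no restriction on $h\alpha(n)$, and in that generality it is false. We prove (1.3) whenever $h\alpha(n)=O(1)$, and also for larger $h\alpha(n)$ if the design has no sparse stretches on the scale $1/h$. The first range includes the corollary and the interval estimates of Abramovich and Grinshtein, which assume $h\alpha(n)\to0$. No wider range can be described by the orders of $h$ and $\alpha(n)$ alone. In all remaining cases we prove (1.3) with the extra term $(h\alpha(n))^3$.

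Section 2 contains the main theorem and its proof, with two short lemmas deferred to the Appendix. Section 3 shows that the extra term is necessary.

## 2. Derivation of the error bound.

### 2.1. Definitions and assumptions.

Let $F_n$ be the empirical distribution function of the design, and let $F$ be a distribution function with density $p$ on $[0,1]$. We regard both as functions on $\mathbb R$ and put $\alpha=\alpha(n)=\sup|F_n-F|$. The assumptions are:

(i) $k=k_0/h^4$ with $k_0$ fixed, and $h\to\infty$, $\alpha(n)\to0$ as $n\to\infty$.

(ii) $k_0$ and $p$ are positive and Lipschitz on $[0,1]$.

Fix $0<\tau_1<\tau_2<1$. The letters $C$ and $c$ denote positive constants depending only on $k_0,p,\tau_1,\tau_2$.

For $n\ge2$, the space $W_2^2[0,1]$ is a Hilbert space with inner product

$$
\langle u,v\rangle_n=\int_0^1ku''v''\,dt+\int uv\,dF_n .
$$

Following Abramovich and Grinshtein, we define $W_n(\cdot,s)$ for every $s\in[0,1]$ as the minimizer of $\|f\|_n^2-2f(s)$. Equivalently,

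$$
\langle W_n(\cdot,s),u\rangle_n=u(s)\qquad\text{for all }u\in W_2^2[0,1]. \tag{2.1}
$$

We measure the sparseness of the design by a number $L\ge1$ such that

$$
\text{every closed subinterval of }[0,1]\text{ of length }L/h\text{ contains at least }n/h\text{ design points.} \tag{2.2}
$$

Such an interval has $F_n$-mass at least $(L/h)\min p-2\alpha$. Hence one may always take

$$
L=(1+2h\alpha)/\min p, \tag{2.3}
$$

and for this choice $1\le L\le h/3$ when $n$ is large.

### 2.2. The local problem.

Fix $s\in[\tau_1,\tau_2]$. Put $b=hq(s)$ and $x=b(t-s)$, so that $[0,1]$ becomes an interval $J\ni0$ of length $b$. Define

$$
a(x)=\frac{k_0(t)}{k_0(s)},\qquad w(x)=\frac{p(s)}b\,W_n(t,s)\qquad(x\in J),
$$

$$
M(x)=\frac b{p(s)}\{F_n(t)-F(s)\}\qquad(x\in\mathbb R).
$$

The measure $dM$ is carried by $J$. Since $k(s)b^4=p(s)$, equation (2.1) becomes

$$
\langle w,u\rangle:=\int_Ja\,w''u''\,dx+\int wu\,dM=u(0)\qquad\text{for all }u\in W_2^2(J). \tag{2.4}
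$$

We write $\|\cdot\|$ for the norm of this inner product.

The coefficients of (2.4) satisfy $a\ge c$ and

$$
|a(x)-1|\le C|x|/h\quad(x\in J),\qquad |M(x)-x|\le C(h\alpha+x^2/h)\quad(x\in\mathbb R). \tag{2.5}
$$

The first bound holds because $k_0$ is Lipschitz. The second follows, on multiplying by $b/p(s)$, from

$$
|F_n(t)-F(s)-p(s)(t-s)|\le\alpha+C(t-s)^2\qquad(t\in\mathbb R).
$$

For $t\in[0,1]$ this holds because $p$ is Lipschitz. For other $t$ it holds because the left side is at most $1+p(s)|t-s|$, while $|t-s|\ge\min(\tau_1,1-\tau_2)$.

The function $\kappa$ solves (2.4) on the whole line with $a\equiv1$ and $M(x)\equiv x$. Indeed, $\kappa$ is even, and for $x>0$

$$
\kappa^{(j)}(x)=\tfrac12e^{-x/\sqrt2}\sin\big(x/\sqrt2+\pi/4+3j\pi/4\big).
$$

So its derivatives decay exponentially, $\kappa'(0+)=0$, $\kappa'''(0+)=1/2$, and $\kappa''''=-\kappa$ away from $0$. Integrating by parts twice on each half-line gives

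$$
\int_{\mathbb R}(\kappa''u''+\kappa u)\,dx=u(0) \tag{2.6}
$$

for every $u$ that is locally in $W_2^2$ and is linear outside a bounded interval.

### 2.3. The main theorem and its proof.

**Theorem 1** *Let (i) and (ii) hold. Then, for all sufficiently large $n$, the following bounds hold uniformly over $t\in[0,1]$ and $s\in[\tau_1,\tau_2]$.*

*(a) If $h\alpha(n)=O(1)$ or, more generally, if (2.2) holds with $L$ independent of $n$, then*

$$
|W(t,s)/h-W_n(t,s)/h|=O\big(h\alpha(n)+1/h\big).
$$

*(b) With no further condition,*

$$
|W(t,s)/h-W_n(t,s)/h|=O\big(h\alpha(n)+(h\alpha(n))^3+1/h\big).
$$

*Proof.* Put $\epsilon=h\alpha+1/h$, and let (2.2) hold with $1\le L\le h/3$. The first lemma converts the norm into pointwise bounds.

**Lemma 1** *Every $u\in W_2^2(J)$ satisfies $\sup_J(|u|+|u'|)\le CL^{3/2}\|u\|$.*

Let $\Delta=\kappa-w$ on $J$, and continue $\Delta$ beyond the ends of $J$ along its tangent lines. Then $\Delta''=0$ outside $J$, and Lemma 1 gives

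$$
|\Delta(x)|+|\Delta'(x)|\le CL^{3/2}(1+|x|)\,\|\Delta\|\qquad(x\in\mathbb R). \tag{2.7}
$$

By (2.4), $\|\Delta\|^2=\langle\kappa,\Delta\rangle-\Delta(0)$. Substitute (2.6) for $\Delta(0)$ and integrate by parts once:

$$
\begin{aligned}
\|\Delta\|^2&=\int_J(a-1)\kappa''\Delta''\,dx+\int_{\mathbb R}\kappa\Delta\;d\{M(x)-x\}\\
&=\int_J(a-1)\kappa''\Delta''\,dx-\int_{\mathbb R}\{M(x)-x\}\,(\kappa\Delta)'\,dx .
\end{aligned} \tag{2.8}
$$

There are no boundary terms, because $\kappa$ decays exponentially.

By (2.5) and the Cauchy–Schwarz inequality, the first integral is at most $C\|\Delta\|/h$ in absolute value. By (2.5) and (2.7), the second is at most

$$
C\epsilon L^{3/2}\|\Delta\|\int_{\mathbb R}(1+|x|)^3e^{-|x|/\sqrt2}\,dx .
$$

Hence $\|\Delta\|\le C\epsilon L^{3/2}$, and Lemma 1 yields

$$
\sup_J|\kappa-w|\le CL^3\epsilon. \tag{2.9}
$$

The second lemma compares $\kappa$ with the kernel (1.2).

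**Lemma 2** *For $t\in[0,1]$ and $x=b(t-s)$, $\ \big|\frac{p(s)}bW(t,s)-\kappa(x)\big|\le C/h$.*

Since $p(s)/b\ge c/h$, (2.9) and Lemma 2 give $|W-W_n|/h\le CL^3\epsilon$. In view of (2.3), this proves (a), and it proves (b) when $h\alpha\le1$.

If $h\alpha>1$, take $L$ from (2.3), so that $L\le Ch\alpha$. By (2.4) and Lemma 1, $\|w\|^2=w(0)\le CL^{3/2}\|w\|$, and therefore $\sup_J|w|\le CL^3$. Since $|W|\le Ch$, we get $|W-W_n|/h\le C(h\alpha)^3$, which completes (b). □

*Remark 1.* By (2.9), the same bounds hold when $W(t,s)$ is replaced by $\{b/p(s)\}\,\kappa(b(t-s))$, which is Silverman's kernel with the local value $k(s)$ of the smoothing parameter. The kernel (1.2) has the merit of being symmetric, but at the accuracy of Theorem 1 the two are interchangeable.

*Remark 2.* Lemma 1 replaces the last step of the original proof. There the squared norm of $W_2^2[0,h]$ is bounded by a constant times $\int u''^2+(\int u\,d\tilde F_n)^2$, where $\tilde F_n$ is the rescaled design distribution. That inequality fails for a nonzero linear function of mean zero. A valid inequality has to involve the gaps in the design, and this is the source of the factor $L^{3/2}$.

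## 3. Sharpness of the error bound.

We now show that (1.3) can fail whenever $h\alpha(n)$ is unbounded. Every design has $\alpha(n)\ge1/(2n)$, so the following proposition covers every possible order of $\alpha(n)$.

**Proposition 1** *Let $k_0\equiv p\equiv1$, $h>0$, $n\ge2$ and $1/(2n)\le d<1/2$. There is a design with $d\le\alpha(n)\le2d$ for which*

$$
W_n(\tfrac12,\tfrac12)/h-W(\tfrac12,\tfrac12)/h\ \ge\ (hd)^3/26-1 .
$$

*Proof.* Let $z_i=(i-\frac12)/n$. Put $t_i=(1-2d)z_i$ if $z_i\le\frac12$, and $t_i=(1-2d)z_i+2d$ otherwise. Since $|t_i-z_i|\le d$, we have $\alpha\le d+1/(2n)\le2d$. The interval $(\frac12-d,\frac12+d)$ contains no design point, so $\alpha\ge d$.

Let $u(t)=\{1-(t-\frac12)^2/d^2\}^2$ on this interval and $u=0$ elsewhere. Then $u\in W_2^2[0,1]$, $u$ vanishes at the design points, and

$$
\|u\|_n^2=h^{-4}d^{-3}\int_{-1}^1(12z^2-4)^2\,dz=\tfrac{128}5\,h^{-4}d^{-3}.
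$$

By (2.1) and the Cauchy–Schwarz inequality,

$$
1=u(\tfrac12)^2\le\|W_n(\cdot,\tfrac12)\|_n^2\,\|u\|_n^2=W_n(\tfrac12,\tfrac12)\,\|u\|_n^2 .
$$

Thus $W_n(\frac12,\frac12)/h\ge(hd)^3/26$, whereas $W(\frac12,\frac12)/h=2^{-3/2}$. □

If $h\to\infty$, $d\to0$ and $hd$ is unbounded, these designs satisfy (i) and (ii) but violate (1.3). They also show that the term $(h\alpha(n))^3$ in Theorem 1(b) has the right order.

*Remark 3.* The failure persists when $s$ is a design point and the amount of smoothing is moderate. Take $h=n^{1/5}$ and $d=n^{-1/10}$, and move one design point to $\frac12$. This adds $1/n$ to $\|u\|_n^2$ and changes $\alpha(n)$ by at most $1/n$. Then $W_n(\frac12,\frac12)/h\ge n^{3/10}/27$, while (1.3) would give $O(n^{1/10})$.

## APPENDIX. Proofs of the two lemmas.

**Proof of Lemma 1.** We may assume $\|u\|=1$, so that $\int u^2\,dM\le1$ and $\int_Ju''^2\le C$. Put $\ell=q(s)L$, and note that $3\ell\le b$. By (2.2), every closed subinterval of $J$ of length $\ell$ has $dM$-mass at least $q(s)/p(s)\ge c$. It therefore contains a point at which $|u|\le C$.

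Any point of $J$ lies in a closed interval $I\subset J$ of length $3\ell$. Choose a point with $|u|\le C$ in each of the two outer thirds of $I$. By the mean value theorem, $|u'|\le C/\ell\le C$ somewhere between them. Consequently, throughout $I$,

$$
|u'|\le C+\int_I|u''|\le CL^{1/2},\qquad |u|\le C+\int_I|u'|\le CL^{3/2}.\qquad\square
$$

**Proof of Lemma 2.** By (1.2), $\frac{p(s)}bW(t,s)=A\,\kappa(\theta x)$, where

$$
A=\Big\{\frac{k_0(s)}{k_0(t)}\Big\}^{1/8}\Big\{\frac{p(s)}{p(t)}\Big\}^{3/8},\qquad \theta=\frac1{q(s)}\int_0^1q\big(s+r(t-s)\big)\,dr .
$$

By (ii), $\theta\ge c$ and $|A-1|+|\theta-1|\le C|t-s|\le C|x|/h$. Between $x$ and $\theta x$ both $|\kappa|$ and $|\kappa'|$ are at most $e^{-c|x|}$. The mean value theorem gives

$$
|A\kappa(\theta x)-\kappa(x)|\le\big(|A-1|+|\theta-1|\,|x|\big)e^{-c|x|}\le\frac Ch\,(|x|+x^2)\,e^{-c|x|}\le\frac Ch.\qquad\square
$$
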